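# Local Saddle Points in Constrained Discrete Simulation Optimization: Convergence and the Optimal Simulation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Staffing a service system means choosing an integer vector that minimizes a long-run average cost under long-run average constraints, all known only through simulation. Prashanth, Prasad, Desai, Bhatnagar and Dasgupta (2013) proposed algorithms for this problem and argued, without a rate, that they converge to a local saddle point of a smoothed Lagrangian. We determine how much simulation is needed to find a local saddle point of the discrete problem itself. Suppose there are $N$ parameters and $m$ constraints, the mixing time is $\tau$, and the starting point satisfies the constraints with margin $\gamma$. Then accuracy $\varepsilon$ costs

$$\tilde\Theta\left(\frac{\tau N\,\min\{m,(\gamma\varepsilon)^{-2}\}}{\gamma^2\varepsilon^3}\right)$$

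transitions. The upper bound needs no smoothness or convexity, and gives an exactly feasible plan that shares time among at most $m+1$ configurations. The lower bound applies to all randomized algorithms once $N$ and $1/\varepsilon$ exceed a polylogarithmic threshold. We also give an algorithm that converges almost surely to an exact local saddle point from any feasible start, without a margin and without knowing $\tau$.

## 1 Introduction

A service system assigns customer requests to workers who differ in shift and skill. Its manager chooses the number of workers of each kind so as to keep cost low, meet service level agreements (SLAs) and keep the queues stable. There are exponentially many configurations, and each can be evaluated only by simulation.

Prashanth et al. (2013) model this as a constrained Markov cost process with a discrete parameter. Their SASOC algorithms extend the parameter to a box by randomized rounding, and combine simultaneous perturbation descent with dual ascent. Their main result states that, under ergodicity and smoothness assumptions and as the perturbation size tends to zero, the iterates converge almost surely to a local saddle point of the extended Lagrangian.

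This leaves two questions. First, the extension is constant near each integer point, so local optimality for it says nothing about adding or removing a worker (Example 1). Can one converge to a point that is optimal against such changes? Second, how much simulation does this take? We answer both.

### 1.1 Contributions to theory and methodology

- **A polynomial budget.** We find an exactly feasible $\varepsilon$-local saddle point of the discrete problem from a single trajectory, within the budget displayed above (Theorem 1).
- **Exact convergence.** An anytime version converges almost surely to an exact local saddle point. After $n$ transitions its distance from the set of such points is $O(n^{-1/2}\log^2 n)$ (Theorem 2).
- **A matching lower bound.** The budget is optimal in $\tau,N,m,\gamma$ and $\varepsilon$ jointly, up to logarithms (Theorem 3). Every transition reveals all $m$ constraint outputs, yet the cost grows linearly in $m$ until $m\approx(\gamma\varepsilon)^{-2}$.

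The algorithms are built from classical cutting-plane ideas. The lower bound is the main technical contribution.

### 1.2 Contributions to practice

The output is a rotation among at most $m+1$ configurations. Its multipliers certify that no feasible rotation among these configurations and their one-worker modifications saves more than $\varepsilon$. A generously staffed configuration is a natural starting point. Our results are worst-case statements about the model, and we report no experiments.

## 2 Related Work

### 2.1 Service Systems

Cezik and L'Ecuyer (2008) staff call centers by applying cutting planes to a sampled problem. Prashanth et al. (2013) treat steady-state constraints directly, building on Bhatnagar, Hemachandra and Mishra (2011). We keep their Markov model and Lagrangian but use different algorithms.

### 2.2 Stochastic Optimization

For integer parameters with stochastic constraints, Luo and Lim (2013) use Lagrangian stochastic approximation, Park and Kim (2015) use penalties with memory, and Nagaraj and Pasupathy (2013, 2015) use local search on relaxed sample problems. Their guarantees are asymptotic. Our anytime algorithm borrows the shrinking relaxation of Nagaraj and Pasupathy.

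Finite budgets are known in other settings. Zhang, Zheng and Lavaei (2023) obtain polynomial bounds for $L^\natural$-convex objectives without stochastic constraints. Nguyen and Balasubramanian (2023) and Jin, Gao and Lam (2026) treat nonconvex constrained problems with smooth functions of a continuous parameter and independent samples. Tang et al. (2024) identify the best constrained mixture of finitely many alternatives, but sample every alternative. Mixtures are also standard in constrained Markov control (Altman, 1999). We know of no earlier matching bounds for the present problem.

Our search is column generation (Dantzig and Wolfe, 1960) restricted to neighbors. It selects multipliers from a level set (Lemaréchal, Nemirovskii and Nesterov, 1995), either as the centroid (Levin, 1965; Newman, 1965) or by maximum entropy (Warmuth, Liao and Rätsch, 2006).

Hidden paths in local search lower bounds go back to Aldous (1983) and Aaronson (2006), and Hazan and Koren (2016) apply such bounds to games. Our Lemma 7 adapts a second-moment argument for detection on trees (see Arias-Castro et al., 2008). Our construction differs in using the constraints to hide many competing paths, which produces the factor $m$.

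Section 3 states the problem, Section 4 the algorithms and Section 5 the results. The appendix contains the proofs.

## 3 Problem Formulation

### 3.1 Constrained parameterized Markov cost process

The parameter $\theta$ lies in $\mathcal D=\{0,\dots,W\}^N$, where $W\ge1$. It selects a transition kernel $p_\theta$ on a common state space. The single-stage cost $c$ takes values in $[0,1]$, and the constraint vector $g$ takes values in $[-1,1]^m$, where $m\ge1$.

At each step an algorithm chooses $\theta$ and observes $X_{n+1}\sim p_\theta(X_n,\cdot)$. It cannot reset the state. With $\pi_\theta$ the invariant law, put

$$J(\theta)=\pi_\theta(c),\qquad G(\theta)=\pi_\theta(g),\qquad L(\theta,\lambda)=J(\theta)+\lambda^{T}G(\theta).$$

### 3.2 The Objective

We wish to minimize $J$ subject to $G\le0$. A *mixture* is a probability distribution $\mu$ on $\mathcal D$, and functions of $\theta$ extend to mixtures by averaging. Running the configurations in long blocks, in proportions $\mu$, realizes $J(\mu)$ and $G(\mu)$.

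Let $\mathcal N(A)$ be the set of points of $\mathcal D$ within $\ell_1$-distance one of $A$.

**Definition.** A pair $(\mu,\lambda)$ with $\lambda\ge0$ is an *$\varepsilon$-local saddle point* if

$$G(\mu)\le0,\qquad L(\theta,\lambda)\ge J(\mu)-\varepsilon\quad\text{for all }\theta\in\mathcal N(\operatorname{supp}\mu).\tag{1}$$

It is *exact* if $\varepsilon=0$.

In the exact case, (1) is equivalent to $L(\mu,\lambda')\le L(\mu,\lambda)\le L(\theta,\lambda)$ for all $\lambda'\ge0$ and all such $\theta$. In general, every feasible mixture $\mu'$ on $\mathcal N(\operatorname{supp}\mu)$ satisfies

$$J(\mu')\ge L(\mu',\lambda)\ge J(\mu)-\varepsilon.\tag{2}$$

**Example 1.** Take $N=m=W=1$, $X_{n+1}=\theta$, $c(x)=x$ and $g(x)=\frac12-x$. The only exact local saddle point is the uniform mixture with $\lambda=1$. No single configuration satisfies (1) for $\varepsilon<\frac12$, so mixtures are necessary.

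Now start the first-order SASOC algorithm at $\theta=1$, with a small perturbation and both simulations initialized alike. Both parameters round to $1$, so the gradient estimate is always zero. The iterates converge to $(\theta,\lambda)=(1,0)$. This is a local saddle point of the rounded extension, although $L(0,0)=L(1,0)-1$.

### 3.3 Assumptions

**(A1)** There is an integer $\tau\ge1$ with $\|p_\theta^\tau(x,\cdot)-\pi_\theta\|_{TV}\le\frac14$ for all $x,\theta$.

**(A2)** We are given $\theta^0$ and $\gamma\in(0,1]$ with $G(\theta^0)\le-\gamma\mathbf 1$.

**(A2′)** We are given $\theta^0$ with $G(\theta^0)\le0$.

(A1) is the uniform form of the ergodicity assumption of Prashanth et al. It holds for every finite family of irreducible aperiodic finite chains. A polynomial budget requires some information about feasibility, since a lone feasible point could otherwise be hidden anywhere. (A2′) covers constraints that cannot hold strictly, such as their queue stability constraint.

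## 4 Our algorithms

The routine $\mathrm{Estimate}(\theta,\sigma,\delta')$ holds $\theta$ fixed for consecutive blocks of $\lceil64\tau/\sigma^2\rceil$ transitions. The number of blocks is the least odd integer that is at least $8\log((m+1)/\delta')$. It returns the coordinatewise medians $\hat J(\theta),\hat G(\theta)$ of the block averages.

Given $\varepsilon,\delta\in(0,1)$, set

$$\alpha=\varepsilon/2,\qquad R=3/\gamma,\qquad\sigma=\gamma\varepsilon/16,\qquad\Lambda=\{\lambda\ge0:\|\lambda\|_1\le R\}.$$

Write $\tilde G=\hat G+\sigma\mathbf 1$ and $\tilde L=\hat J+\lambda^T\tilde G$. The cap $M$ is specified below.

**Algorithm LSS (local saddle search).** Start with $A=\{\theta^0\}$ and repeat:

1. Call $\mathrm{Estimate}(\theta,\sigma,\delta/((2N+1)M))$ at each point of $\mathcal N(A)$ not yet estimated.
2. Put $\phi(\lambda)=\min_{\theta\in A}\tilde L(\theta,\lambda)$ and $v=\max_\Lambda\phi$. Choose $\lambda$ by the rule of Section 4.1 or 4.2.
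3. If $|A|<M$ and some $\theta\in\mathcal N(A)$ has $\tilde L(\theta,\lambda)<v-\alpha$, add one such point to $A$. Otherwise stop.

Return $\lambda$ and the mixture $\mu$ in a basic optimal solution of

$$\min\{\hat J(\mu)+Rw:\ \mu\text{ a mixture on }A,\ w\ge0,\ \tilde G(\mu)\le w\mathbf 1\}.\tag{3}$$

### 4.1 The centroid rule

Take $\lambda$ to be the centroid of $\{\lambda\in\Lambda:\phi(\lambda)\ge v-\alpha\}$. Set

$$M=1+\left\lfloor\tfrac52m\left(2/\alpha+\log(4R/\alpha)\right)\right\rfloor.$$

### 4.2 The entropy rule

Let $\bar v$ be $v$ rounded down to a multiple of $\alpha/2$. Over $\{\lambda\in\Lambda:\phi(\lambda)\ge\bar v\}$, maximize the entropy of the probability vector $(1-\|\lambda\|_1/R,\ \lambda/R)$. Set

$$M=1+\left\lfloor(1+2/\alpha)\left(1+32R^2\alpha^{-2}\log(m+1)\right)\right\rfloor.$$

LSS uses the rule with the smaller cap. We count transitions, not arithmetic operations.

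### 4.3 An anytime version

Start with $A=\{\theta^0\}$. At stage $k=1,2,\dots$, put $t_k=2^{-k}$ and use $k$ in place of $\tau$.

1. Call $\mathrm{Estimate}(\theta,t_k/(k+2),t_k)$ for each $\theta\in\mathcal N(A)$.
2. Let $Z_k$ be the set of pairs $(\mu,\lambda)$, with $\mu$ a mixture on $A$, $\lambda\ge0$ and $\|\lambda\|_1\le k$, such that
$$\hat G(\mu)\le t_k\mathbf 1,\qquad\hat J(\theta)+\lambda^T\hat G(\theta)\ge\hat J(\mu)-t_k\quad(\theta\in\mathcal N(A)).$$
If $Z_k\ne\emptyset$, output its element of least Euclidean norm.
3. If $Z_k=\emptyset$, run LSS with constraint function $(g-t_k\mathbf 1)/2$, margin $t_k/2$ and $\varepsilon=\delta=t_k$. Replace $A$ by the support of the returned mixture.

## 5 Notes on convergence

### Step 1: Estimation along one trajectory

**Lemma 1.** Under (A1), conditionally on any past, all $m+1$ outputs of $\mathrm{Estimate}(\theta,\sigma,\delta')$ have error at most $\sigma$ with probability at least $1-\delta'$.

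### Step 2: Length of the search

**Lemma 2.** If $\tilde G(\theta^0)\le0$, then under either rule LSS stops with $\tilde L(\theta,\lambda)\ge v-\alpha$ on all of $\mathcal N(A)$.

### Step 3: The simulation budget

**Theorem 1.** Under (A1) and (A2), with probability at least $1-\delta$, LSS returns an $\varepsilon$-local saddle point with $|\operatorname{supp}\mu|\le m+1$. It always uses

$$O\left(\frac{\tau NM}{\gamma^2\varepsilon^2}\log\frac{NmM}{\delta}\right)$$

transitions, where

$$M=O\left(\min\left\{\frac m\varepsilon+m\log\frac1\gamma,\ \frac{\log(m+1)}{\gamma^2\varepsilon^3}\right\}\right).$$

The constants are absolute. In particular, the bound does not depend on $W$.

### Step 4: Convergence to an exact local saddle point

**Theorem 2.** Under (A1) and (A2′), the following hold almost surely for the anytime algorithm. It calls LSS finitely often. Its outputs converge to an exact local saddle point supported on at most $m+1$ configurations. After $n$ transitions, the latest output is within $O(n^{-1/2}\log^2n)$ of the set of exact local saddle points, with an instance-dependent constant.

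### Step 5: Optimality of the budget

Put $\ell=\lceil\log_2(N/(\gamma\varepsilon))\rceil$ and $m_*=\min\{m,(\gamma\varepsilon)^{-2}\}$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\tau,m,W\ge1$, $\gamma\le1/10$ and $\min\{N,1/\varepsilon\}\ge\ell^C$. Suppose a randomized algorithm uses at most $n$ transitions and, on every finite-state instance satisfying (A1) and (A2), returns an $\varepsilon$-local saddle point with probability at least $2/3$. Then

$$n\ge\frac{\tau Nm_*}{\gamma^2\varepsilon^3\ell^{C}}.$$

The returned mixture may have any support. The bound applies in particular to simultaneous perturbation methods, which therefore cannot avoid the factor $N$ in the worst case.

Up to logarithms, the hard instance has $1/\varepsilon$ phases, and a solution must reach the last one. Each phase is a tree whose vertices carry constraint vectors. Vertices that lead nowhere draw their vectors from a small hidden pool. A good mixture needs more distinct vectors than the pool contains, so it includes vertices that lead onward and can be improved. To find those vertices, an algorithm must open about $m_*$ vertices per phase. Opening one costs $\tau N/(\gamma\varepsilon)^2$ transitions.

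## 6 Conclusions

We have strengthened an asymptotic guarantee for a smoothed problem to a guarantee for the discrete problem, at a budget that is optimal up to logarithms. For fixed $\gamma$, its dependence on accuracy changes from $\varepsilon^{-3}$ with few constraints to $\varepsilon^{-5}$ with many.

The exponent $C$ in our proof is large, so Theorem 3 identifies the polynomial order and is not a numerical bound for small systems. Sharp logarithmic factors remain open, as does the gain available from queueing structure.

## Appendix: Convergence Analysis

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (A1), $p_\theta^\tau$ contracts total variation by a factor $1/2$. Let $f$ be $c$ or a coordinate of $g$, centered under $\pi_\theta$. Then $|f|\le2$ and $|p_\theta^tf|\le2\cdot2^{-\lfloor t/\tau\rfloor}$. From any initial state,

$$|E f(X_s)f(X_{s+t})|\le4\cdot2^{-\lfloor t/\tau\rfloor}.$$

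An average over $n$ steps therefore has mean squared error at most $16\tau/n$. Given the past, each block errs by more than $\sigma$ with probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of $j$ blocks does so with probability at most $e^{-j/8}$. Take a union bound over coordinates. ∎

**Proof of Lemma 2.** The value $v$ starts at $\hat J(\theta^0)\le1$, never increases, and is at least $\phi(0)\ge0$. Each $\tilde L(\theta,\cdot)$ is $2$-Lipschitz in $\ell_1$. It suffices to show that $M$ successive additions are impossible.

*Centroid rule.* For concave $\phi$ with maximum $v$, put $U_\phi(x)=\{\lambda\in\Lambda:\phi(\lambda)\ge v-x\}$. Contracting toward a maximizer gives

$$\operatorname{vol}U_\phi(x')\le(x'/x)^m\operatorname{vol}U_\phi(x)\qquad(x'\ge x>0).\tag{4}$$

Suppose an addition changes $\phi$ to $\phi'$ and lowers $v$ by $s$. We claim that

$$\operatorname{vol}U_{\phi'}(\alpha)\le\tfrac23e^{2ms/\alpha}\operatorname{vol}U_\phi(\alpha).\tag{5}$$

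If $s\le\alpha/2$, then $U_{\phi'}(\alpha-s)$ is the intersection of $U_\phi(\alpha)$ with a halfspace that misses its centroid. Such an intersection has at most a fraction $1-1/e<2/3$ of the volume (Grünbaum, 1960). Now apply (4) and $\alpha/(\alpha-s)\le e^{2s/\alpha}$.

If $s>\alpha/2$, then $U_{\phi'}(\alpha)\subseteq U_\phi(\alpha+s)$. By (4), the volume ratio is at most $e^{ms/\alpha}\le e^{-1/2}e^{2ms/\alpha}$. This proves (5).

Since $U_\phi(4R)=\Lambda$, (4) also gives $\operatorname{vol}U_\phi(\alpha)\ge(\alpha/4R)^m\operatorname{vol}\Lambda$ at all times. The decreases $s$ sum to at most one. After $t$ additions, therefore,

$$t\log(3/2)\le2m/\alpha+m\log(4R/\alpha),$$

so $t<M$.

*Entropy rule.* Consider consecutive iterations with the same $\bar v$, with multipliers $\lambda,\lambda'$ and added point $\theta$. Then

$$\tilde L(\theta,\lambda')\ge\bar v>v-\alpha/2>\tilde L(\theta,\lambda)+\alpha/2,$$

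so $\|\lambda'-\lambda\|_1>\alpha/4$. The second level set lies inside the first, and entropy is $1$-strongly concave in $\ell_1$. The maximum entropy thus falls by at least $\alpha^2/(32R^2)$. Entropy lies in $[0,\log(m+1)]$, and $\bar v$ takes at most $1+2/\alpha$ values. Again there are fewer than $M$ additions. ∎

### A.2 Proof of Theorem 1

At most $(2N+1)M$ points are estimated, which gives the budget. With probability at least $1-\delta$, all estimates are accurate. Then $G\le\tilde G\le G+2\sigma\mathbf 1$ and $\tilde G(\theta^0)\le-(\gamma/2)\mathbf 1$.

Program (3) has $m+1$ rows, so a basic solution uses at most $m+1$ configurations. By duality its value is $v$.

Suppose an optimal solution had $w>0$. Mix in $\theta^0$ with weight $w/(w+\gamma/2)$. This makes $\tilde G\le0$ and raises $\hat J$ by at most $2w/\gamma<Rw$, a contradiction. Hence $G(\mu)\le\tilde G(\mu)\le0$ and $v=\hat J(\mu)$.

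By Lemma 2, for $\theta\in\mathcal N(A)$,

$$L(\theta,\lambda)\ge v-\alpha-\sigma-2\sigma R\ge J(\mu)-\alpha-2\sigma-2\sigma R\ge J(\mu)-\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 2

Let $Z(A,t)$ be defined like $Z_k$, but with the true $J,G$, tolerance $t\ge0$ and no bound on $\|\lambda\|_1$. Its elements for $t=0$ are exact local saddle points.

The set of $t$ with $Z(A,t)\ne\emptyset$ is a projection of a polyhedron, so it is closed. There are finitely many sets $A$. Hence there is $t_*>0$ such that, for every $A$,

$$Z(A,t_*)\ne\emptyset\implies Z(A,0)\ne\emptyset.\tag{6}$$

For $k\ge\tau$, (A1) holds with $k$ in place of $\tau$. By Lemma 1, Theorem 1 and Borel–Cantelli, almost surely all sufficiently late estimates are accurate and all sufficiently late calls to LSS succeed. From then on,

$$Z(A,0)\cap\{\|\lambda\|_1\le k\}\subseteq Z_k\subseteq Z(A,2t_k).$$

So for large $k$, $Z_k$ is nonempty exactly when $Z(A,0)$ is.

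If a successful call to LSS returns $(\mu,\lambda)$, then $(\mu,\lambda/2)\in Z(\operatorname{supp}\mu,t_k)$. By (6), a sufficiently late call produces a set that is never replaced. Thus $A$ is eventually constant, with $Z(A,0)\ne\emptyset$.

Let $z^*$ be the unique element of least norm in $Z(A,0)$. Late outputs have norm at most $\|z^*\|$, and their limit points lie in $Z(A,0)$. They therefore converge to $z^*$.

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). So the stage-$k$ output is within $O(2^{-k})$ of $Z(A,0)$. A late stage costs $O(k^44^k)$ transitions, which gives the rate. ∎

### A.4 The hard instances

Taking $C$ large forces $\ell$ to be large. Below, $o(1)$ refers to $\ell\to\infty$, and implied constants are absolute.

**Lemma 3.** There are constants $C_0,C_1\ge1$ such that, for all large $d$ and all integers $K\in[C_0d,2C_0d]$, some $b_1,\dots,b_K\in\{\pm1\}^d$ satisfy:

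1. Any $3K/4$ or more of the vectors have $0$ in their convex hull.
2. If $q$ is a probability vector and $\|\sum_tq_tb_t\|_\infty\le d^{-1/2}$, then $\|q\|_2^2\le C_1/K$.

*Proof.* Choose independent uniform signs. Open halfspaces through the origin have probability at most $1/2$ and form a class of VC dimension $d$. The expected uniform deviation of their empirical frequencies is $O(\sqrt{d/K})$ (Vershynin, 2018, Section 8.3). For large $C_0$, with probability at least $3/4$, each contains fewer than $3K/4$ of the vectors. Separation gives part 1.

By the restricted isometry property of sign matrices (Baraniuk et al., 2008), there is an integer $k=\Omega(d)$ such that, with probability $1-e^{-\Omega(d)}$,

$$\tfrac12\|x\|_2\le d^{-1/2}\Big\|\sum_tx_tb_t\Big\|_2\le\tfrac32\|x\|_2$$

for all $k$-sparse $x$. Split $q$ into blocks $q^0,q^1,\dots$ of $k$ coordinates in decreasing order of size. Then $\sum_{j\ge1}\|q^j\|_2\le k^{-1/2}$, so $\|q^0\|_2\le2d^{-1/2}+3k^{-1/2}$. Part 2 follows. ∎

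**Parameters.** Set

$$r=61\ell,\quad\omega=\frac1{6\ell^2(r+4)},\quad\eta=\frac{12\gamma\varepsilon}\omega,\quad H=3\ell(r+4)\eta,$$

$$T=\lfloor\gamma/(3H)\rfloor,\qquad d=\lfloor\min\{m/2,(4H)^{-2}\}\rfloor.$$

Thus $\ell\omega H=\eta/2$, $H=\Theta(\ell^5\gamma\varepsilon)$ and $T=\Theta(\ell^{-5}/\varepsilon)\ge2$. Assume $d\ge\ell^{28}$ for now. The other case is treated at the end.

Let $K$ be a power of two in $[C_0d,2C_0d]$, fix vectors as in Lemma 3, and put

$$P=\left\lfloor\frac{\omega^2K}{2C_1}\right\rfloor,\quad B=\lfloor P/2\rfloor,\quad a=\ell^7,\quad\kappa=4a^{41},\quad h=\left\lfloor\frac{\log K}{4\log a}\right\rfloor.$$

Then $K\le2^{2\ell}$, $1\le h\le\ell/2$, $K^{1/8}\le a^h\le K^{1/4}$ and $2a^h\le\sqrt P$.

**A random directed graph.** There is a source vertex and there are $T$ independent phases.

- Each phase has a *hub*, whose only successor is its *root*. The source has the first hub as its only successor.
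- Below the root is a complete binary tree that ends in $K$ *heads*.
- Below each head is a complete $a\kappa$-ary tree of depth $h$. Its vertices other than the head are *hidden*, and those on its last level are *leaves*.
- Heads are *live*. The successors of each live non-leaf vertex are divided into $a$ fixed groups of size $\kappa$. One uniformly and independently chosen member of each group is live. All other hidden vertices are *dead*.
- A live leaf of phase $k<T$ has the next hub as its successor. Other leaves have none.

Depth within a phase is measured from the hub and is less than $3\ell$. The graph has fewer than $2^{26\ell}$ vertices.

**Labels and types.** Head $t$ has label $t$. Live hidden vertices receive independent uniform labels in $[K]$. Each phase also has a pool of $P$ independent uniform labels. Each dead vertex copies the label in an independent uniform position of that pool.

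A vertex with label $t$ has *type* $b_t$. Fix a probability vector $q^*$ with $\sum_t q_t^*b_t=0$. A vertex of the binary tree above the heads receives the $q^*$-weighted average of the types of the heads below it, or their plain average if all these weights vanish. Its type is a convex combination of the types of its successors. Roots have type $0$, and we give hubs type $0$ too.

With probability $1-o(1)$ the following holds:

**(E)** In every phase, the successors of any $P$ live non-leaf vertices carry at least $3K/4$ distinct labels.

Indeed, a phase has at most $K^2$ live vertices. Given which vertices are live, (E) fails with probability at most $TK^{2P}2^K(3/4)^{aP}$. This is $o(1)$ because $a=\ell^7$ and $aP=\Omega(\ell K)$.

**Embedding in the lattice.** Let $D$ be the least power of two that is at least $a\kappa$. For each vertex with successors, list them by the elements of the group $\mathbb Z_2^{\log_2D}$, with repetitions. Put $N'=N-2-D-2r$, so that $N'\ge N/2$.

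Each vertex $u$ other than the source has a uniform index $i(u)\in[N']$ and a *key* in $\{0,1\}^r$. The key is a fixed, distinct, nonzero name of $26\ell$ bits followed by $35\ell$ uniform bits. All these choices are independent. The source has key $0$.

Write a point of $\{0,1\}^N$ as

$$\theta=(y,z,x,w_0,w_1,s),$$

with block lengths $1,1,D,r,r,N'$. If $j$ is the parity of the number of ones in $x$, call $w_j$ the *current* register and $w_{1-j}$ the *free* register. Index the coordinates of $x$ by the group, and let $\iota(x)$ be the sum of the positions of its ones. Flipping one bit of $x$ exchanges the roles of the registers and can give $\iota$ any prescribed value.

The point $\theta$ *uses* $u$ if its current register is the key of $u$. It is *active* if $y=1$, $\|s\|_1\le1$ and it uses a vertex that has successors. In that case let $u'$ be successor number $\iota(x)$. The *owner* $o$ of $\theta$ is $u'$ if $z=0$ or $u'$ is a root. Otherwise it is the hub of the phase of $u'$. An active point has the phase, depth and type $b(\theta)$ of its owner. Define

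$$\rho(\theta)=z+\begin{cases}\text{Hamming distance from the free register to the key of }o,&s=e_{i(o)},\\ r+1,&s=0,\\ r+2,&\text{otherwise.}\end{cases}$$

The *level* of an active point of phase $k$ and depth $j$ is

$$\operatorname{lev}(\theta)=F_{k,j}+\eta\rho(\theta),$$

where

$$F_k=\gamma+3H(T-k),\qquad F_{k,j}=F_k+(3\ell-1-j)(r+4)\eta.$$

Levels in phase $k$ lie in $[F_k,F_k+H]\subseteq[\gamma,2\gamma]$. Those at depth $j+1$ are at most $F_{k,j}-\eta$.

The starting point $\theta^0=0$ has level $-\gamma$. Every other inactive point of $\mathcal D$ has level $1/4\ge F_1+3H$. All inactive points have type $0$.

Call an active point *terminal* if $s=e_{i(o)}$, its free register is the key of $o$, and either $z=0$ or $o$ is a hub.

**Lemma 4.** Let $\theta$ be active.

1. If $\theta$ is not terminal, it has a neighbor with the same owner and level lower by at least $\eta$.
2. If $\theta$ is terminal, each successor of its owner owns a neighbor of $\theta$.
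3. $\mathcal N(\{\theta\})$ contains a point of type $0$ in the same phase.

*Proof.* For part 1, make the first applicable move among these: clear a wrong bit of $s$; set the correct bit of $s$; correct a bit of the free register; clear $z$. The last move arises only when the owner is a root. For part 2, flip a suitable bit of $x$. For part 3, set $z=1$. ∎

**The Markov process.** A *query* at $\theta$ returns the triple $(\mathbb 1\{\theta=\theta^0\},\xi,b(\theta))$, where $\xi\in\{\pm\frac12\}$ is freshly drawn with mean $\operatorname{lev}(\theta)$. These triples are the states. The cost is the first entry, and

$$g=\xi\mathbf 1+\tfrac12(b,-b,0,\dots,0).$$

Under $p_\theta$, the state is replaced by the answer to a query at $\theta$ with probability $\min\{1,2/\tau\}$. Otherwise it stays unchanged. The initial state is the same for all instances. Both (A1) and (A2) hold, and every mixture $\nu$ satisfies

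$$V(\nu):=\max_iG_i(\nu)=\operatorname{lev}(\nu)+\tfrac12\|b(\nu)\|_\infty.$$

### A.5 Every solution reaches the last phase

**Lemma 5.** Under (E), every $\varepsilon$-local saddle point gives mass at least $0.1$ to phase $T$.

*Proof.* We first prove a claim. Let $\nu$ be a mixture on $\mathcal D\setminus\{\theta^0\}$ that charges an active point and gives mass at most $1/3$ to phase $T$. Then some mixture $\nu'$ of active points of $\mathcal N(\operatorname{supp}\nu)$ satisfies

$$V(\nu')\le V(\nu)-\omega\eta=V(\nu)-12\gamma\varepsilon.\tag{7}$$

Let $k$ be the last phase charged by $\nu$. By Lemma 4(3), the neighborhood contains a point with $V\le F_k+H$. So we may assume $V(\nu)<F_k+2H$. All support points have level at least $F_k$, and those outside phase $k$ have level at least $F_k+3H$. It follows that phase $k$ has mass greater than $1/3$, that $k<T$, and that

$$\|b(\nu)\|_\infty<4H\le d^{-1/2}.\tag{8}$$

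Call a point of phase $k$ *stuck* if it is terminal and its owner is a head or a hidden vertex. By Lemma 4, every other point of the phase can be replaced by a mixture of neighbors with the same average type and level lower by at least $\eta$. If those other points have mass at least $\omega$, this proves (7).

Otherwise, let $j$ be the greatest depth at which stuck points have mass at least $\omega$. It exists because $(h+2)\omega<1/3$. Outside a set of mass at most $(h+1)\omega\le\ell\omega$, all support points have level at least $F_{k,j}$. Hence

$$V(\nu)\ge F_{k,j}-\ell\omega H=F_{k,j}-\eta/2.\tag{9}$$

Express each type as a convex combination of $b_1,\dots,b_K$, using a point mass for each labeled vertex. Averaging under $\nu$ gives a probability vector $q$ with $b(\nu)=\sum_t q_tb_t$. Let $I$ be the set of labels of the stuck support points at depth $j$. By (8) and Lemma 3(2),

$$\omega\le q(I)\le\sqrt{C_1|I|/K}.$$

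Thus $|I|\ge2P$. The dead vertices of the phase carry at most $P$ labels, so these points have at least $P$ distinct live owners.

If the owners are leaves, some neighbor belongs to the next hub and has $V\le F_k-2H$. If they are not, (E) and Lemma 4(2) give neighbors at depth $j+1$ with at least $3K/4$ labels. By Lemma 3(1), some mixture of them has type $0$, and hence $V\le F_{k,j}-\eta$. In both cases (9) gives (7).

Now let $(\mu,\lambda)$ be an $\varepsilon$-local saddle point. Mixtures that avoid $\theta^0$ have $V\ge\gamma$, so $\mu$ charges $\theta^0$. A mixture with weight $\beta$ on such a $\nu$ and weight $1-\beta$ on $\theta^0$ has cost $1-\beta$. It is feasible exactly when

$$\beta\le\gamma/(\gamma+V(\nu)).$$

Write $\mu$ in this form. The neighbor of $\theta^0$ with $y=1$ belongs to the first hub and has $V\le2\gamma$. So (2) gives $\beta\ge1/3-\varepsilon\ge0.3$. Therefore $V(\nu)\le7\gamma/3<1/4$, and $\nu$ charges an active point.

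If $\nu$ gave mass at most $1/3$ to phase $T$, then (7) would allow $\beta$ to increase by at least

$$\frac{\gamma}{\gamma+V(\nu')}-\frac\gamma{\gamma+V(\nu)}\ge\frac{12\gamma^2\varepsilon}{(10\gamma/3)^2}>\varepsilon.$$

This contradicts (2). ∎

### A.6 The cost of opening a vertex

Consider an algorithm that makes at most $Q\le2^{5\ell}$ queries. Put

$$\Delta=(r+2)\eta,\qquad n_\star=\lfloor c_0/(\ell\Delta^2)\rfloor\ge1,\qquad\zeta=2^{-30\ell},$$

where $c_0$ is a small absolute constant.

A query *visits* its owner. It *probes* $(u,i)$ if it visits $u$ with $s=e_i$. A pair becomes *heavy* at its $n_\star$-th probe, and $u$ is *opened* when $(u,i(u))$ becomes heavy.

**Lemma 6.** With probability $1-o(1)$, no vertex other than the source is used before it is opened. The expected number of opened vertices is at most $8Q/(N'n_\star)+o(1)$.

*Proof.* Fix $u$. Condition on the algorithm's random seed and on the whole instance except $i(u)$ and the key of $u$. Define a reference oracle by two changes:

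- Points whose current register begins with the name of $u$ are inactive.
- At points owned by $u$, set $\rho=z+r+2$ whenever $s\ne0$.

Under its law $\mathbb P_0$, the run is independent of $i(u)$ and the key of $u$.

Stop when $u$ is first used or opened, before that query is answered, or else at the end of the run. Until then the two oracles differ only at probes of $(u,i(u))$. Fewer than $n_\star$ of these are answered. At each one, the two Bernoulli parameters lie in $[\frac14,\frac34]$ and differ by at most $\Delta$.

Each such probe contributes at most $4\Delta$ in absolute value to the log-likelihood ratio. Under either law, its conditional mean is at most $6\Delta^2$ in absolute value. For small $c_0$, Azuma's inequality puts the likelihood ratio in $[\frac12,2]$ except with probability $\zeta$, under either law. So every event $\mathcal E$ determined by the stopped transcript, $i(u)$ and the key of $u$ satisfies

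$$\mathbb P(\mathcal E)\le2\mathbb P_0(\mathcal E)+\zeta,\qquad\mathbb P_0(\mathcal E)\le2\mathbb P(\mathcal E)+\zeta.\tag{10}$$

Under $\mathbb P_0$, the vertex $u$ is used with probability at most $Q2^{-35\ell}\le\zeta$. Thus under $\mathbb P$ it is used before being opened with probability at most $3\zeta$.

Let $Y_u$ count the heavy pairs $(u,\cdot)$ in the full run. Independence under $\mathbb P_0$ and (10) give

$$\mathbb P(u\text{ is opened})\le2E_0Y_u/N'+4\zeta.$$

Let $\mathcal E_j$ be the event that at least $j$ such pairs are heavy at the stopping time. It occurs if $Y_u\ge j$, none of the first $j-1$ heavy pairs has index $i(u)$, and $u$ is never used. Hence

$$\mathbb P_0(\mathcal E_j)\ge\Big(1-\frac{j-1}{N'}\Big)\mathbb P_0(Y_u\ge j)-\zeta.$$

Summing over $j\le N'$ and applying (10) yields $\frac12E_0Y_u\le2EY_u+2N'\zeta$. Therefore

$$\mathbb P(u\text{ is opened})\le8EY_u/N'+12\zeta.$$

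Finally, $\sum_uY_u\le Q/n_\star$, and there are fewer than $2^{26\ell}$ vertices. Summing over $u$ proves both assertions. ∎

### A.7 The cost of finding a live leaf

Fix $k<T$. Consider the run in which the leaves of phase $k$ have their successors removed, with all other randomness unchanged. Call phase $k$ *cheap* if, in this run, a live leaf is among the first $B$ distinct hidden vertices of the phase to be visited.

**Lemma 7.** A phase is cheap with probability at most $6/K$.

*Proof.* Fix a head of the phase, and let $S$ be the set of live hidden vertices below it. Then $|S|\le2a^h\le\sqrt P$. Condition on everything except $S$ and the pool and labels of the phase. This includes the algorithm's seed and the uniform variables that generate the $\xi$'s. The modified run is now a deterministic function of the labels it sees.

Record the first $B$ hidden vertices visited, or all of them if there are fewer, together with their labels. Record also their partition into classes: dead vertices share a class when they use the same pool position, and live vertices are singletons.

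Let $\mathbb P_S$ be the law of this record. It makes sense for any set $S$ of hidden vertices below the head. A consistent record with $n_2$ dead vertices in $n_1$ classes, and with $n_3$ classes in all, has probability

$$P(P-1)\cdots(P-n_1+1)\,P^{-n_2}K^{-n_3}.$$

From now on let $n_1\le P/2$ be the number of dead classes when $S=\emptyset$. Let $t$ be the number of recorded vertices in $S$. The likelihood ratio is

$$R_S:=\frac{d\mathbb P_S}{d\mathbb P_\emptyset}=\mathbb 1\{\text{these }t\text{ vertices are singletons}\}\,\Pi(t),\qquad\Pi(t)=\prod_{j=1}^t\frac P{P-n_1+j}.$$

Each factor of $\Pi$ is at most $2$. Also, for $t,t'\le\sqrt P$,

$$\frac{\Pi(t)\Pi(t')}{\Pi(t+t')}\le(1+2t/P)^{t'}\le e^2.$$

Apply this with $t'$ the number of recorded vertices in $S'\setminus S$. For any two possible live sets $S,S'$ we obtain $R_SR_{S'}\le e^22^{|S\cap S'|}R_{S\cup S'}$, and so

$$E_\emptyset[R_SR_{S'}]\le e^22^{|S\cap S'|}.\tag{11}$$

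Fix a leaf $u$ below the head. Draw $S,S'$ independently, each conditioned to contain $u$. Off the path to $u$, at any common live vertex, they choose the same member of a given group with probability $1/\kappa$. We have $2(1+3/\kappa)^a\le4$. Induction on height therefore shows that $E\,2^{\text{size}}\le4$ for the common subtree rooted at any common vertex off the path. The same calculation at each vertex of the path gives

$$E\,2^{|S\cap S'|}\le4^{h+1}.$$

The leaf $u$ is live with probability $\kappa^{-h}$. By (11) and Cauchy–Schwarz,

$$\mathbb P(u\text{ is live and recorded})\le\kappa^{-h}\,e\,2^{h+1}\sqrt{\mathbb P_\emptyset(u\text{ is recorded})}.$$

There are $(a\kappa)^h$ leaves below the head, and the probabilities under the square root sum to at most $B$. A second use of Cauchy–Schwarz bounds the sum over $u$ by

$$2e\sqrt{B(4a/\kappa)^h}=2e\sqrt{Ba^{-40h}}\le2eK^{-2}.$$

Now sum over the $K$ heads. ∎

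### A.8 Proof of Theorem 3

Run the algorithm on the random instance, making a query only when the state is refreshed. Append one query at a point drawn from the returned mixture. Since (E) holds with probability $1-o(1)$, Lemma 5 shows that this query lies in phase $T$ with probability at least $0.06$.

There are more than $100n/\tau$ refreshes with probability at most $0.02$. We thus obtain an algorithm with at most $Q=\lfloor100n/\tau\rfloor+1$ queries that reaches phase $T$ with probability at least $0.04$. We may assume $Q\le2^{5\ell}$, since otherwise the theorem is immediate.

By Lemma 7 and Markov's inequality, at most half of the first $T-1$ phases are cheap, except with probability $12/K$. Together with Lemma 6, this shows that with probability at least $0.03$:

- phase $T$ is reached;
- no vertex other than the source is used before it is opened;
- at least $(T-1)/2$ of the earlier phases are not cheap.

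On this event, fix $k<T$. The first query in a phase beyond $k$ uses a vertex that was opened, and hence visited, earlier. That vertex lies in a phase at most $k$ and has a successor beyond phase $k$. It is therefore a live leaf of phase $k$.

The true run and the modified run of Section A.7 agree until a live leaf of phase $k$ is used. In particular, they agree through the first visit to one. If the phase is not cheap, more than $B$ of its hidden vertices have been visited by then. Visiting a hidden vertex uses its parent, so at least $\lceil B/D\rceil$ vertices of the phase have been opened. Lemma 6 now gives

$$Q=\Omega\big(Nn_\star T\lceil B/D\rceil\big).\tag{12}$$

Here $n_\star=\Omega(\ell^{-9}(\gamma\varepsilon)^{-2})$, $T=\Omega(\ell^{-5}/\varepsilon)$, $B=\Omega(\ell^{-16}m_*)$ and $D=\ell^{O(1)}$. Since $N$ is large, (12) implies $Q\ge2$, so $n\ge\tau Q/200$. This proves the theorem when $d\ge\ell^{28}$.

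If $d<\ell^{28}$, then $m_*=O(\ell^{38})$. Let each phase consist only of its hub and root, with all types zero. For $k<T$, give the root the next hub as its successor. Claim (7) still holds: its proof reduces to $k<T$ as before, and then a support point of lowest level has a neighbor lower by $\eta$. Lemmas 5 and 6 follow unchanged. On the first event of Lemma 6, reaching phase $T$ requires opening every earlier root. Hence $Q=\Omega(Nn_\star T)$, which again gives the stated bound. ∎
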